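# Analysis of Quantized Belief Propagation via $n$-Step Contraction: The Memory Cost of Bayes-Optimal Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy is lost when the messages of belief propagation (BP) are restricted to $L$ symbols. The setting is the $q$-state symmetric broadcast process on a regular tree, in the regime where the root can be reconstructed. We prove that the smallest achievable excess over the Bayes error is of order $L^{-2/(q-1)}$. The lower bound holds throughout the regime and for every message-passing algorithm. The upper bound holds throughout the regime when $q=2$, and at almost every noise level when $q\ge3$, including levels below the Kesten–Stigum bound. The argument has two parts. We first study exact BP, and show that its $n$-step operator is a local contraction for large $n$ and that its fixed point has a smooth density. We then use these properties to analyze a quantized algorithm and to prove the matching lower bound.

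## 1 Introduction

Belief propagation [13] computes posterior marginals in a graphical model by passing messages along its edges. It is a basic tool in community detection, phylogenetics and coding. Its standard theoretical model is the broadcast process on a tree [3], where BP estimates the root from the leaves with the least possible error.

BP messages are real vectors, whereas an implementation stores finitely many bits. Jain, Koehler, Liu and Mossel [7] ask whether bounded-memory variants can be as statistically efficient as BP, and whether BP tolerates small noise during its execution. For two states, they prove a conjecture of Evans, Kenyon, Peres and Schulman [3], previously known in a one-bit case [11]: an alphabet of size $L$ moves the reconstruction threshold by $L^{-\Theta(1)}$. This locates the noise level at which an algorithm stops beating a random guess. It leaves open how close an algorithm can come to the Bayes error at a fixed noise level. We know of no earlier result that determines this rate, even for two states.

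The loss from quantizing once is well understood. In the worst case, reducing a channel with $q$ inputs to $L$ outputs costs mutual information of order $L^{-2/(q-1)}$ [8]. On a tree, however, losses occur at every level and could accumulate. The law of the BP messages could also be singular, and therefore cheaper to quantize than the worst case.

Existing stability results concern errors at the leaves. Contraction of BP is known when the signal-to-noise ratio is sufficiently large [12, 4]. For two states, Yu and Polyanskiy [16] prove a qualitative convergence theorem in the whole reconstruction regime.

Our approach comes from the analysis of off-policy temporal-difference learning by Lim and Lee [9]. Their projected one-step Bellman operator need not contract. The loss from mismatched norms is a constant independent of $n$, so the $n$-step operator contracts for large $n$. The final error is then a bounded multiple of the error of a single projection. We apply this scheme with the BP recursion in place of the Bellman operator and a quantizer in place of the projection. There is no discount factor here, so the decay in $n$ has to be proved.

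Section 3 proves this decay and the resulting contraction. It also shows, by a second multi-step argument, that the BP fixed point has a smooth density. Section 4 gives a deterministic algorithm with excess error $O(L^{-2/(q-1)})$, and Section 5 shows that no algorithm does better. Thus excess error $\epsilon$ costs $\frac{q-1}{2}\log_2(1/\epsilon)+O(1)$ bits per message. For $q\ge3$, our upper bound excludes a Lebesgue-null set of noise levels.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbf 1$ for the all-ones vector, $e_a$ for the coordinate vectors, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For $y\in\mathbb R^q$, let $\langle y\rangle=q^{-1}\sum_a y_a$. Put
$$V=\{v:\langle v\rangle=0\},\qquad \mathcal S=\{m\ge0:\langle m\rangle=1\}.$$
Products, exponentials and logarithms of vectors are coordinatewise. For $y>0$, let $\ell(y)=\log y-\langle\log y\rangle\mathbf 1\in V$. Convergence of laws is weak convergence. The positive constants $c,C$ may change between occurrences and depend only on the parameters $q,d,\theta$ below.

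### 2.2 Broadcast process

Fix integers $q,d\ge2$ and $\theta\in(-\frac1{q-1},1)$. Let
$$P=\theta I+\tfrac{1-\theta}{q}\mathbf 1\mathbf 1^\top .$$
Its entries are positive, and $\kappa$ denotes the ratio of the largest to the smallest. On the $d$-ary tree of height $H$, the root has a uniform spin in $\{1,\dots,q\}$. Each child of a vertex with spin $a$ independently receives spin $b$ with probability $P_{ab}$.

**Definition 1 (Bounded-memory estimation).** In an *$L$-symbol algorithm*, every non-root vertex sends one of $L$ symbols to its parent. A leaf computes its symbol from its spin, and any other vertex computes it from the symbols of its children. The root guesses its spin from the symbols it receives. The rules may be randomized and may depend on the vertex and on $H$. Let $\mathcal E_H(L)$ be the least error probability of such an algorithm, minus the Bayes error given all leaves.

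### 2.3 Review of belief propagation

An observation $Y$ of a uniform spin $\sigma$ has *belief* $m\in\mathcal S$, where $m_a=q\,\mathbb P(\sigma=a\mid Y)$. The law $\nu$ of $m$ has mean $\mathbf 1$ and is called a *channel*. Given $\sigma=a$, the belief has law $m_a\nu(dm)$.

BP combines the beliefs $m_1,\dots,m_d$ of the children into $y/\langle y\rangle$, where $y=\prod_iPm_i$. This defines a continuous operator $T$ on channels:
$$\int f\,d(T\nu)=\int\langle y\rangle\, f\big(y/\langle y\rangle\big)\,d\nu^{\otimes d}.\tag{1}$$

Write $\nu'\preceq\nu$ if there is a coupling of $m\sim\nu$ and $m'\sim\nu'$ with $\mathbb E[m\mid m']=m'$. Equivalently, an observation with channel $\nu'$ can be simulated from one with channel $\nu$. This order is preserved by $T$ and by weak limits. With $\chi(\nu)=\int|m-\mathbf 1|^2d\nu$, every such coupling satisfies
$$\chi(\nu)-\chi(\nu')=\mathbb E|m-m'|^2.\tag{2}$$

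Let $\mu_0$ be the channel that reveals the spin, and let $\mu_H=T^H\mu_0$. By reverse martingale convergence, $\mu_H$ decreases to a permutation-invariant channel $\mu$ with $T\mu=\mu$. The following assumption is in force throughout.

**Assumption 1 (Reconstruction).** $\chi_*(\theta):=\chi(\mu)>0$.

In particular, $\theta\ne0$. For $q=2$, the assumption is equivalent to the Kesten–Stigum condition $d\theta^2>1$ [2, 3]. For $q\ge5$, it also holds for some $\theta>0$ with $d\theta^2<1$ [14].

Finally, let $S_\varepsilon\nu$ be the law of $m'=(1-\varepsilon)m_0+\varepsilon\mathbf 1$, where $m_0\sim\nu$. To see that $S_\varepsilon\nu\preceq\nu$, take an independent $m_1\sim\nu$ and put
$$m=m_0\ \text{ with probability }1-\varepsilon,\qquad m=m_1\ \text{ otherwise}.\tag{3}$$
The BP operator at parameter $(1-\varepsilon)\theta$ is $TS_\varepsilon$. The limiting channel at that parameter is therefore $\preceq\mu$, and $\chi_*$ is monotone on each side of zero.

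## 3 Multi-step BP operator

An *$n$-step matrix*, for $n\ge1$, is a product
$$A=\operatorname{diag}(R_1)P\cdots\operatorname{diag}(R_n)P,$$
where each $R_j\in\mathcal S$ has entries in $[\kappa^{-d},\kappa^d]$. It describes BP along a path, with $R_j$ the *side belief* supplied by the $d-1$ children off the path. Define
$$G_A(m)=Am/\langle Am\rangle,\qquad \delta(A)=\operatorname{diam}G_A(\mathcal S).$$
The constants in the next lemma do not depend on $n$.

**Lemma 1.** *For every $n$-step matrix $A$ and all $m,m'\in\mathcal S$, the following hold.*

1. *The derivative of $G_A$ on $V$ satisfies $c\,\delta(A)\le\|G_A'(m)\|\le C\delta(A)$.*
2. *$|G_A(m)-G_A(m')|\le C\delta(A)|m-m'|$. If $q=2$, the left side is also at least $c\,\delta(A)|m-m'|$.*
3. *If $m_0,m_1\sim\mu$ are independent, then $\mathbb E|G_A(m_1)-G_A(m_0)|^2\ge c\,\delta(A)^2$.*

*Proof.* Since $Pm\le\kappa Pm'$ coordinatewise,
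$$\kappa^{-1}\le\langle Am\rangle/\langle Am'\rangle\le\kappa.\tag{4}$$
Differentiation gives $G_A'(m)v=(Av-\langle Av\rangle G_A(m))/\langle Am\rangle$. Hence
$$G_A'(m)(m'-m)=\frac{\langle Am'\rangle}{\langle Am\rangle}\big(G_A(m')-G_A(m)\big).\tag{5}$$
Every unit vector in $V$ is a difference of two points of $\mathcal S$, so (4) and (5) give $\|G_A'(m)\|\le2\kappa\delta(A)$. They also give $\delta(A)\le2\kappa\operatorname{diam}(\mathcal S)\|G_A'(m)\|$. This proves item 1. Item 2 follows from (5), since $V$ is one-dimensional when $q=2$.

By permutation invariance, the covariance of $\mu$ on $V$ is $\frac{\chi(\mu)}{q-1}I$. Conditional on $m_0$, the mean of $|G_A'(m_0)(m_1-m_0)|^2$ is therefore at least $c\|G_A'(m_0)\|^2$. Item 3 follows from (5) and item 1. ∎

**Lemma 2.** *Let $(m,m')$ be a coupling witnessing $\nu'\preceq\nu$. There are random $n$-step matrices $A_u$, $1\le u\le d^n$, independent of $(m,m')$, such that $\mathbb E\langle A_u\mathbf 1\rangle=1$ and*
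$$\chi(T^n\nu)-\chi(T^n\nu')=\sum_u\mathbb E\Big[\langle A_um\rangle\,|G_{A_u}(m)-G_{A_u}(m')|^2\Big].\tag{6}$$
*Their laws depend continuously on $(\nu,\nu')$.*

*Proof.* Observe the $d^n$ vertices at depth $n$ through $\nu$, and replace $\nu$ by $\nu'$ one vertex at a time. At the step for vertex $u$, let $R_1,\dots,R_n$ be the side beliefs along the path from the root to $u$, and let $A_u$ be their $n$-step matrix.

Take as reference measure the product of the marginal laws of $R_1,\dots,R_n$ and $(m,m')$. Given root spin $a$, these variables have density $(A_um)_a$, so their unconditional density is $\langle A_um\rangle$. The root beliefs before and after the replacement are $G_{A_u}(m)$ and $G_{A_u}(m')$. By (2), the replacement lowers $\chi$ by the $u$-th term of (6).

Under the reference measure, the $R_j$ are independent with mean $\mathbf 1$, which gives $\mathbb E\langle A_u\mathbf 1\rangle=1$. Their laws arise from $\nu,\nu'$ through finitely many continuous operations of the form (1). ∎

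Put
$$a_n(\nu,\nu')=\sum_u\mathbb E\big[\langle A_u\mathbf 1\rangle\delta(A_u)^2\big],\qquad a_n=a_n(\mu,\mu).$$
The function $a_n(\cdot,\cdot)$ is continuous and at most $Cd^n$. Lemmas 1 and 2 yield
$$\chi(T^n\nu)-\chi(T^n\nu')\le C\,a_n(\nu,\nu')\,\big(\chi(\nu)-\chi(\nu')\big).\tag{7}$$
For $q=2$, the reverse inequality holds with $c$ in place of $C$. The product $Ca_n$ plays the role of the contraction factor $\|\Pi\|_\infty\gamma^n$ in [9].

**Definition 2.** The parameter $\theta$ is *stable* if $a_n\to0$.

**Theorem 1.** *If $\theta$ is stable, then for every sufficiently large $n$ there is a neighborhood $\mathcal N$ of $\mu$ such that*
$$\chi(T^n\nu)-\chi(T^n\nu')\le\tfrac12\big(\chi(\nu)-\chi(\nu')\big)\qquad\text{for all }\nu'\preceq\nu\text{ in }\mathcal N.$$

*Proof.* Take $n$ with $Ca_n\le1/4$ in (7), and use the continuity of $a_n(\cdot,\cdot)$. ∎

It remains to verify stability. A slight increase in the noise perturbs every level of the tree, and the effect of level $n$ on the root is at least of order $a_n$. Monotonicity forces the total effect to be finite at almost every parameter. Such uses of generic parameters are familiar from statistical mechanics.

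**Theorem 2.** *If $\chi_*$ is differentiable at $\theta$, then $\sum_na_n<\infty$. In particular, Lebesgue-almost every $\theta$ satisfying Assumption 1 is stable.*

*Proof.* Fix $N$ and let $\nu_j=(TS_\varepsilon)^j\mu$. The limiting channel at $(1-\varepsilon)\theta$ is $\preceq\mu$ and is fixed by $TS_\varepsilon$, so it is $\preceq\nu_N$. Telescoping gives
$$\chi_*(\theta)-\chi_*((1-\varepsilon)\theta)\ \ge\ \chi(\mu)-\chi(\nu_N)=\sum_{n=1}^N\big[\chi(T^n\nu_{N-n})-\chi(T^nS_\varepsilon\nu_{N-n})\big].$$
Apply (6) with the coupling (3), and keep only the case $m=m_1$. The $n$-th summand is at least
$$\varepsilon\sum_u\mathbb E\Big[\langle A_um_1\rangle\,\big|G_{A_u}(m_1)-G_{A_u}((1-\varepsilon)m_0+\varepsilon\mathbf 1)\big|^2\Big],$$
where $m_0,m_1\sim\nu_{N-n}$ are independent.

As $\varepsilon\to0$, all the channels involved converge to $\mu$. By (4) and item 3 of Lemma 1, the sum over $u$ has limit at least $ca_n$. Dividing by $\varepsilon$ gives $c\sum_{n\le N}a_n\le\theta\chi_*'(\theta)$ for every $N$. Finally, monotone functions are differentiable almost everywhere. ∎

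For two states, there are no exceptional parameters. Identify a belief with $y\in[-1,1]$ through $m=(1+y,1-y)$, and call a channel *symmetric* if $y$ and $-y$ have the same law. The next lemma is the stringy-tree comparison of [3]. Its use for BP fixed points is due to [16].

**Lemma 3.** *If $q=2$ and $\nu$ is symmetric, then $S_\varepsilon T\nu\preceq TS_\varepsilon\nu$.*

*Proof.* Applying $S_\varepsilon$ amounts to multiplying the spin $\sigma\in\{\pm1\}$ by an independent sign of mean $t=1-\varepsilon$ before observing it. We must simulate $d$ observations that share one such sign from $d$ observations with independent signs. By induction, it suffices to treat two symmetric observations.

The magnitudes of their beliefs before the extra noise are independent of $\sigma$. Condition on these magnitudes, and label them $a\ge b$. The case $a=0$ is trivial. In both models, the observed signs $Y_1,Y_2$ have conditional means $ta\sigma$ and $tb\sigma$. The mean of $Y_1Y_2$ is $t^2ab$ with independent noise and $ab$ with shared noise.

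Start from independent noise and put $\alpha=(1-a^2)/(1-t^2a^2)$. Keep $Y_2$ with probability $\alpha$, replace it by $Y_1$ with probability $(1-\alpha)b/a$, and otherwise replace it by a fair sign. Both means are preserved, and the mean of the product becomes $ab$. These three moments determine the joint law. ∎

**Theorem 3.** *If $q=2$, every $\theta$ satisfying Assumption 1 is stable.*

*Proof.* Let $\nu=S_\varepsilon\mu$. Lemma 3 gives $\nu\preceq T\nu\preceq\mu$. We first show that, for small $\varepsilon$,
$$\chi(T\nu)-\chi(\nu)\ge c\varepsilon.\tag{8}$$
Let $f(y)=y\operatorname{artanh}y$ and $k(y)=y^2/(1-y^2)$, so that $yf'(y)=f(y)+k(y)$. Consider the two conditional laws of an observation with a symmetric channel. Their symmetrized relative entropy is $4\mathbb Ef(y)$, which adds over conditionally independent observations. One plus their $\chi^2$-divergence is $1+4\mathbb Ek(y)$, which multiplies. Thus, for $y\sim\mu=T\mu$,
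$$\mathbb Ef(y)=d\,\mathbb Ef(\theta y),\qquad 1+4\mathbb Ek(y)=\big(1+4\mathbb Ek(\theta y)\big)^d.\tag{9}$$
Additivity also gives
$$\int f\,d(T\nu)-\int f\,d\nu=d\,\mathbb Ef((1-\varepsilon)\theta y)-\mathbb Ef((1-\varepsilon)y).$$
By (9), the right side vanishes at $\varepsilon=0$, and its derivative there is $\mathbb Ek(y)-d\,\mathbb Ek(\theta y)>0$. Both $\nu$ and $T\nu$ are supported in a fixed compact subinterval of $(-1,1)$, where $f''$ is bounded. Taylor's formula under their martingale coupling bounds the left side by $C(\chi(T\nu)-\chi(\nu))$. This proves (8).

Combining (8) with the reverse form of (7), we obtain
$$c\varepsilon\sum_{n=1}^Na_n(T\nu,\nu)\le\sum_{n=1}^N\big[\chi(T^{n+1}\nu)-\chi(T^n\nu)\big]\le\chi(\mu)-\chi(\nu)\le2\varepsilon\chi(\mu).$$
Divide by $\varepsilon$, let $\varepsilon\to0$, and then let $N\to\infty$. Thus $\sum_na_n<\infty$. ∎

**Remark 1.** Theorem 1 implies that $\chi(\mu_H)-\chi(\mu)$ decays geometrically at every stable $\theta$. For $q=2$ and $d\theta^2>1$, it is proved in [16] that $T^H\nu\to\mu$ for every symmetric $\nu$ with $\chi(\nu)>0$. Applying Theorems 1 and 3 to $T^H\nu\preceq\mu_H$ shows that this convergence is geometric as well.

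The remaining property of exact BP that we need is the regularity of its fixed point.

**Theorem 4.** *For every $\theta$ satisfying Assumption 1, the channel $\mu$ has a $C^\infty$ density with compact support in the relative interior of $\mathcal S$.*

The proof appears in Appendix A.

## 4 Deterministic algorithm

We now quantize at every level. Each symbol is represented by its exact posterior, as in degrading quantizers for codes [15] and for trees [5]. We assume $L\ge q$, since smaller alphabets affect only the constants.

**Algorithm 1 (Quantized BP).**

1. Partition $\mathcal S$ into at most $L$ cells of diameter at most $CL^{-1/(q-1)}$.
2. Each leaf sends its spin. Put $b_0(a)=qe_a$.
3. For $j=1,\dots,H-1$, a vertex at height $j$ receives $Y_1,\dots,Y_d$ and computes $m\in\mathcal S$ proportional to $\prod_iPb_{j-1}(Y_i)$. It sends the index $Y$ of the cell containing $m$. Put $b_j(Y)=\mathbb E[m\mid Y]$.
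4. The root returns the index of a largest coordinate of $\prod_iPb_{H-1}(Y_i)$.

The tables $b_j$ are computed in advance from the model. If $\nu_j$ is the channel of a message at height $j$, then
$$\nu_0=\mu_0,\qquad\nu_{j+1}\preceq T\nu_j,\qquad\chi(T\nu_j)-\chi(\nu_{j+1})\le\eta,\tag{10}$$
with $\eta=CL^{-2/(q-1)}$. The following result is the counterpart of the approximation bound in [9, Theorem 3].

**Theorem 5.** *Let $\theta$ be stable and $\eta\ge0$. Every sequence satisfying (10) obeys*
$$\sup_j\big[\chi(\mu_j)-\chi(\nu_j)\big]\le C\eta.$$

*Proof.* By induction, $\nu_j\preceq\mu_j$. Let $E_j=\chi(\mu_j)-\chi(\nu_j)$. By (7), a loss of $\eta$ followed by $i$ applications of $T$ becomes at most $Cd^i\eta$. Telescoping over $k$ levels gives a constant $C_1$ such that
$$E_{j+k}\le\chi(T^k\mu_j)-\chi(T^k\nu_j)+C_1d^k\eta.\tag{11}$$
Take $n$ and $\mathcal N$ from Theorem 1. By (2) and $\mu_j\to\mu$, there are $j_0$ and $E_*>0$ such that $\mu_j,\nu_j\in\mathcal N$ whenever $j\ge j_0$ and $E_j\le E_*$.

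Put $M=2C_1d^{j_0+n}$, and suppose first that $M\eta\le E_*$. Taking $j=0$ in (11) gives $E_k\le M\eta$ for $k\le j_0+n$. If $j\ge j_0$ and $E_j\le M\eta$, then (11) and Theorem 1 give
$$E_{j+n}\le\tfrac12M\eta+C_1d^n\eta\le M\eta.$$
The bound therefore holds at every height. If $M\eta>E_*$, the claim follows from the boundedness of $\chi$. ∎

**Remark 2.** Theorem 5 also covers noise during execution. For example, if each exact BP message is independently erased with probability $p$ and replaced by $\mathbf 1$, above the leaf level, then (10) holds with $\eta=Cp$.

The smoothness of $\mu$ converts this mean-square bound into a bound of the same order on the error probability.

**Theorem 6.** *If $\theta$ is stable, then*
$$\limsup_{H\to\infty}\mathcal E_H(L)\le CL^{-2/(q-1)},$$
*and Algorithm 1 achieves this bound.*

*Proof.* For the $i$-th child of the root, let $m_i$ be the exact belief and $m_i'$ the belief given its message. Put $X_i=\ell(Pm_i)$, $X_i'=\ell(Pm_i')$ and $\zeta_i=|X_i-X_i'|$. The map $m\mapsto\ell(Pm)$ is Lipschitz on $\mathcal S$, so (2) and Theorem 5 give $\mathbb E\zeta_i^2\le C\eta$.

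The Bayes rule chooses a largest coordinate $a$ of $z=\sum_iX_i$. The algorithm chooses a largest coordinate $b$ of $\sum_iX_i'$. Given the leaves, the excess error is at most $z_a-z_b$, and $z_a-z_b\le2d\max_i\zeta_i$. The conditional excess error is therefore at most
$$\sum_i\sum_{a\ne b}2d\zeta_i\,\mathbb 1\{|z_a-z_b|\le2d\zeta_i\}.$$
The joint law of the pairs $(m_i,m_i')$ has density $\langle\prod_iPm_i\rangle\le C$ with respect to the product of their marginals. We may thus bound the expectation under the product law.

Fix $j\ne i$ and condition on all pairs other than the $j$-th. By Theorem 4, $(X_j)_a-(X_j)_b$ converges in law, as $H\to\infty$, to a variable with bounded density. Its distribution function then converges uniformly, so the indicator has conditional mean at most $C\zeta_i+o(1)$. The expected excess error is at most $C\eta+o(1)$. ∎

**Corollary 1.** *If $\chi_*(t\theta)>0$ for some $t\in(0,1)$, then for some finite $L$ there are $L$-symbol algorithms whose error stays bounded away from $1-1/q$ as $H\to\infty$.*

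*Proof.* By Theorem 2, there is a stable $\theta'=(1-\varepsilon)\theta$ with $t<1-\varepsilon<1$. Theorem 6 proves the claim at $\theta'$. At $\theta$, run the algorithm designed for $\theta'$, and degrade each outgoing channel $\nu_j$ to $S_\varepsilon\nu_j$. This does not increase the number of symbols. Label each atom $(1-\varepsilon)m+\varepsilon\mathbf 1$ by the symbol for $m$. The joint law of a parent's spin and its incoming symbols is then the same as at $\theta'$. ∎

**Remark 3.** For $q\ge5$, Corollary 1 applies on an interval below the Kesten–Stigum bound [14]. In that range, polynomial estimators need degree at least a power of the number of leaves [6].

## 5 Lower bound for arbitrary algorithms

The root outputs only a spin, so a lower bound must show that its decision is sensitive to all $q-1$ directions of a deeper belief. Two levels suffice. Let $R_1,R_2$ be independent side beliefs, each formed from $d-1$ children with channel $\mu$. Define the convex function
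$$U(m)=\mathbb E\max_a\big(\operatorname{diag}(R_1)P\operatorname{diag}(R_2)Pm\big)_a.$$

**Lemma 4.** *There is a $(q-1)$-dimensional cube $Q\subset\mathcal S$ on which $\mu$ has density at least $c$ and $U(m)-c|m|^2$ is convex.*

The proof appears in Appendix B.

**Theorem 7.** *For every $\theta$ satisfying Assumption 1 and every $L$,*
$$\liminf_{H\to\infty}\mathcal E_H(L)\ge cL^{-2/(q-1)}.$$

*Proof.* Fix an algorithm and a grandchild $u$ of the root. The message of $u$ has a channel $\nu^H\preceq\mu_{H-2}$ with at most $L$ atoms. A decoder given this message and all leaves outside the subtree of $u$ can simulate the algorithm.

By the density calculation in Lemma 2, the best such decoder succeeds with probability $q^{-1}\int U_H\,d\nu^H$. Here $U_H$ is defined like $U$, using the finite-height side beliefs. The Bayes rule succeeds with probability $q^{-1}\int U_H\,d\mu_{H-2}$.

The functions $U_H$ are uniformly Lipschitz and converge pointwise, hence uniformly, to $U$. Passing to a subsequence along which $\nu^H$ converges, it suffices to prove
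$$\int U\,d\mu-\int U\,d\nu\ge cL^{-2/(q-1)}$$
for every $\nu\preceq\mu$ with at most $L$ atoms.

Divide $Q$ into $\lceil(2L)^{1/(q-1)}\rceil^{q-1}$ congruent cubes of side $r\ge cL^{-1/(q-1)}$. At least half have no atom of $\nu$ in their interior. In the interior of each of these, place a rescaled copy of a fixed nonnegative smooth bump, with height $c'r^2$. Let $g$ be their sum.

The Hessian of $g$ has norm $O(c')$. By Lemma 4, $U-g$ is convex if $c'$ is a sufficiently small constant. Jensen's inequality now gives
$$\int U\,d\mu-\int U\,d\nu\ \ge\ \int g\,d\mu-\int g\,d\nu=\int g\,d\mu\ \ge\ cr^2.\qquad∎$$

Together, Theorems 2, 3, 6 and 7 show that
$$cL^{-2/(q-1)}\le\liminf_{H\to\infty}\mathcal E_H(L)\le\limsup_{H\to\infty}\mathcal E_H(L)\le CL^{-2/(q-1)}$$
throughout the reconstruction regime for $q=2$, and almost everywhere in it for $q\ge3$.

## 6 Conclusion

We have determined the rate at which bounded-memory message passing approaches the Bayes error. The contraction of the $n$-step operator keeps the total quantization loss within a constant factor of the loss at one level. The smoothness of the fixed point shows that a loss of this order is unavoidable, so no finite alphabet is Bayes-optimal anywhere in the reconstruction regime. We have not tracked the dependence of the constants on $\theta$. We also do not know whether unstable parameters occur in the interior of the regime when $q\ge3$.

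## References

[1] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85, 1957.

[2] P. M. Bleher, J. Ruiz and V. A. Zagrebnov. On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice. *J. Stat. Phys.*, 79, 1995.

[3] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 10, 2000.

[4] Y. Gu and Y. Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. *COLT*, 2023.

[5] Y. Gu, H. Roozbehani and Y. Polyanskiy. Broadcasting on trees near criticality. arXiv:2005.07801, 2020.

[6] H. Huang and E. Mossel. Optimal low degree hardness for broadcasting on trees. arXiv:2502.04861, 2025.

[7] V. Jain, F. Koehler, J. Liu and E. Mossel. Accuracy-memory tradeoffs and phase transitions in belief propagation. *COLT*, 2019.

[8] A. Kartowsky and I. Tal. Greedy-merge degrading has optimal power-law. *IEEE Trans. Inf. Theory*, 65, 2019.

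[9] H.-D. Lim and D. Lee. Analysis of off-policy $n$-step TD-learning with linear function approximation. arXiv:2502.08941, 2025.

[10] Q. Liu. Asymptotic properties and absolute continuity of laws stable by random weighted mean. *Stochastic Process. Appl.*, 95, 2001.

[11] E. Mossel. Recursive reconstruction on periodic trees. *Random Structures Algorithms*, 13, 1998.

[12] E. Mossel, J. Neeman and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.*, 26, 2016.

[13] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[14] A. Sly. Reconstruction for the Potts model. *Ann. Probab.*, 39, 2011.

[15] I. Tal and A. Vardy. How to construct polar codes. *IEEE Trans. Inf. Theory*, 59, 2013.

[16] Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. *IEEE Trans. Inf. Theory*, 70, 2024.

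## Appendix A: Proof of Theorem 4

Branching is a known source of Fourier decay for linear distributional equations [10]. Here the recursion is nonlinear, and for $q\ge3$ it contracts different directions at different rates.

In the coordinates $z=\ell(m)$, BP reads
$$z=\sum_{i=1}^d\psi(z_i),\qquad\psi(z)=\ell(Pe^z).$$
The map $\psi$ is a diffeomorphism from $V$ onto a bounded open set. Since $P$ has positive entries, Birkhoff's theorem [1] says that $\psi$ has Lipschitz constant less than one in the norm $\max_az_a-\min_az_a$.

Let $\lambda$ be the image of $\mu$ under $\ell$, and let $\xi$ be the image of $\lambda$ under $\psi$. The weight in (1) is bounded above and below, so
$$c\,\xi^{*d}\le\lambda\le C\,\xi^{*d}.\tag{12}$$
Fix a closed ball $K\subset V$ containing all sums of $d$ values of $\psi$. It contains the support of $\lambda$.

### A.1 Spread at every scale

Call a compactly supported law *$j$-spread* if there is $c>0$ with the following property. For every sufficiently small $r$, the law is a mixture of laws, called *pieces*, whose supports have diameter at most $r$. With probability at least $c$, the covariance of the piece has $j$ eigenvalues at least $cr^2$.

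This property is preserved by three operations.

- Passing to a law that dominates a constant multiple of the given one: decompose the remainder into point masses.
- Convolving with a compactly supported law: condition on the additional summand.
- Applying a smooth diffeomorphism: on each piece, it differs by $O(r^2)$ from an affine map whose singular values are bounded above and below.

**Lemma 5.** *The law $\lambda$ is $(q-1)$-spread.*

*Proof.* We first show that $\mu$, and hence $\lambda$, is $1$-spread. Let $R_1,R_2,\dots$ be independent side beliefs formed from $\mu$, and let $A_j$ be the $j$-step matrix built from the first $j$ of them. For every continuous, positively homogeneous function $\varphi$ of degree one, $T\mu=\mu$ gives
$$\int\varphi\,d\mu=\mathbb E\int\varphi(\operatorname{diag}(R_1)Pm)\,\mu(dm).$$
Consequently, $\int\varphi(A_jm)\,\mu(dm)$ is a martingale in $j$.

Let $\tau$ be the first $j\ge1$ with $\delta(A_j)\le r$. Birkhoff's contraction shows that $\tau$ is bounded. The derivative of a one-step map $G_A$ has a uniformly bounded inverse. The chain rule and Lemma 1 therefore give $\delta(A_1)\ge c$ and $\delta(A_{j+1})\ge c\,\delta(A_j)$. Thus $cr\le\delta(A_\tau)\le r$ for small $r$.

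Optional stopping expresses $\mu$ as a mixture in which $A_\tau$ is weighted by $\langle A_\tau\mathbf 1\rangle$. The corresponding piece is the image under $G_{A_\tau}$ of
$$\frac{\langle A_\tau m\rangle}{\langle A_\tau\mathbf 1\rangle}\,\mu(dm).$$
Its diameter is at most $r$. By (4) and item 3 of Lemma 1, its covariance has trace at least $cr^2$. Hence $\mu$ is $1$-spread.

Now suppose that $\lambda$, and hence $\xi$, is $j$-spread with $1\le j<q-1$. Draw two independent pieces of $\xi$, and apply a uniformly random coordinate permutation to the second. Since $\xi$ is permutation-invariant, the convolutions of these pieces decompose $\xi*\xi$.

With probability at least $c$, the first covariance dominates $cr^2\Pi_W$, where $\Pi_W$ is the orthogonal projection onto a $j$-dimensional subspace, and the second dominates $cr^2ee^\top$ for a unit vector $e\in V$. The average of $ee^\top$ over permutations is $\Pi_V/(q-1)$. With conditional probability at least $1/q!$, we therefore have
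$$|\Pi_We|^2\le\frac{j}{q-1}\le1-\frac1q.$$
In that case, $\Pi_W+ee^\top$ has $j+1$ eigenvalues at least $1-|\Pi_We|\ge1/(2q)$. Covariances add under convolution, so $\xi*\xi$ is $(j+1)$-spread. By (12), so is $\lambda$. Induction completes the proof. ∎

### A.2 Fourier decay

We prove that, for $t\in V$ with $|t|$ large,
$$\Big|\int e^{it\cdot z}\lambda(dz)\Big|\le Ce^{-c\log^2|t|}.\tag{13}$$
Fourier inversion then gives Theorem 4.

On the strip $|\operatorname{Im}z|<1$, every coordinate of $Pe^z$ has positive real part and modulus comparable to $\sum_ae^{\operatorname{Re}z_a}$. Hence $\psi$ is holomorphic there, and both $\psi$ and its derivative are bounded. Choose $B\ge2$ such that $|\operatorname{Im}\psi(z)|\le(B/d)|\operatorname{Im}z|$ on the strip, and such that the singular values of $\psi'$ on $K$ lie in $[B^{-1},B]$.

**Choice of depth.** Let $k'$ and $k$ be the least integers with
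$$d^{k'}\ge\log^3|t|,\qquad d^k\ge B^{4k'}\log^2|t|,$$
and put $n=k+k'$. Then $n=O(\log\log|t|)$, so $d^n$ and $B^n$ are bounded by powers of $\log|t|$.

Observe the vertices at depth $n$ through $\mu$. The logarithmic root belief has law $\lambda$ and is a function $\Phi$ of their logarithmic beliefs $z_u$. Condition on the spins at depth $n$. The $z_u$ are then independent, and each has a law dominating $c\lambda$. By Lemma 5, these laws are $(q-1)$-spread, with common constants.

**Choice of pieces.** There are at most $2\log|t|$ dyadic scales in $[|t|^{-2},|t|^{-3/4}]$. For each vertex $w$ at depth $k$, assign these scales as evenly as possible to its $d^{k'}$ descendants at depth $n$. For a vertex $u$ with assigned scale $r$, draw a piece of its law at that scale. Call $u$ *rich* if the covariance of the piece is at least $cr^2I$ on $V$.

Below each $w$, every scale is assigned at least $\frac13\log^2|t|$ times. By a union bound, except with probability $Ce^{-c\log^2|t|}$, every $w$ has a rich descendant at every scale. Condition on a choice of pieces with this property. Write $z_u=\bar z_u+\Delta_u$, where $\bar z_u\in K$ is the mean of the piece. The $\Delta_u$ are independent, and $|\Delta_u|\le|t|^{-3/4}$.

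**The linear term.** For a vertex $v$, let $s_v$ be the gradient of $t\cdot\Phi$ with respect to the logarithmic belief at $v$, evaluated at the inputs $\bar z$. If $w$ has depth $k$ and $u$ is a descendant at depth $n$, the chain rule gives
$$B^{-k}|t|\le|s_w|\le B^k|t|,\qquad B^{-k'}|s_w|\le|s_u|\le B^{k'}|s_w|.$$
For each $w$, select a rich descendant $u$ whose scale satisfies $\frac12<rB^{k'}|s_w|\le1$. This scale is among those assigned when $|t|$ is large.

The variable $s_u\cdot\Delta_u$ takes values in an interval of length at most one, and its variance is at least $cB^{-4k'}$. Apply $\cos x\le1-x^2/4$, valid for $|x|\le1$, to the difference of two independent copies. For each of the $d^k$ selected vertices, this gives
$$|\mathbb Ee^{is_u\cdot\Delta_u}|\le\exp(-cB^{-4k'}).\tag{14}$$

**The nonlinear term.** Define $F$ by
$$e^{it\cdot\Phi(\bar z+\Delta)}=e^{it\cdot\Phi(\bar z)}\,F(\Delta)\prod_ue^{is_u\cdot\Delta_u}.$$
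In orthonormal coordinates, $F$ is a function of $p=(q-1)d^n$ scalar variables. The map $\Phi$ is holomorphic and bounded by $C$ when all $|\operatorname{Im}z_u|<B^{-n}$.

Consider the complex polydisc of radius $\rho=|t|^{-2/3}$. Cauchy's estimate along complex lines through $\bar z$ bounds the first-order Taylor remainder of $t\cdot\Phi$ on this polydisc by $C|t|(B^n\rho)^2\le1$. Thus $|F|\le e$ there, and its Taylor coefficients of degree $j$ have modulus at most $e\rho^{-j}$. On the support of $\Delta$, the suprema of the terms of degree $j$ therefore sum to at most
$$e\,(p|t|^{-1/12})^j\le e\,2^{-j}.$$

A monomial of degree $j\le d^k/2$ does not involve at least $d^k/2$ of the selected vertices. By independence and (14), these vertices contribute a factor of at most
$$\exp(-cB^{-4k'}d^k/2)\le e^{-c\log^2|t|}$$
to the expectation. The terms of degree $j>d^k/2$ contribute at most $C2^{-d^k/2}$ in total. Summing the terms and removing the conditioning proves (13). ∎

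## Appendix B: Proof of Lemma 4

By Theorem 4, $\xi$ has a continuous, compactly supported density. Let $O$ be the open, permutation-invariant set on which it is positive, and let $O_j$ be the set of sums of $j$ points of $O$. The density of $\xi^{*j}$ is continuous and positive exactly on $O_j$.

By (12), the density of $\lambda$ is positive exactly on $O_d$, and so $O=\psi(O_d)$. In the same way, the law of a logarithmic side belief dominates $c\,\xi^{*(d-1)}$.

**Step 1: a tie at the root.** We find $z^0\in O_d$ with two equal coordinates that strictly exceed all the others. Choose $x\in O$ with distinct coordinates, and let $a,b$ index its two largest. Let $\tilde x\in O$ be obtained by swapping them. Then $w=x+\tilde x$ has the required ordering. If $d$ is even, take $z^0=\frac d2w$.

If $d$ is odd, put $s=\frac{d-1}2w\in O_{d-1}$. Since $O_{d-1}$ is open, $\overline O+O_{d-1}\subset O_d$. The contraction $z\mapsto\psi(z)+s$ thus maps $\overline{O_d}$ into $O_d$, and has a fixed point $z^0\in O_d$. For $z=\ell(m)$,
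$$\psi_i(z)-\psi_j(z)=\log\frac{\theta m_i+1-\theta}{\theta m_j+1-\theta}.$$
This vanishes if $z_i=z_j$, and it is less than $z_i-z_j$ if $z_i>z_j$. Hence $z^0$ has the same coordinate ordering as $z^0-\psi(z^0)=s$.

**Step 2: an open set of decision boundaries.** Since $O=\psi(O_d)$, we can write
$$z^0=s_1+\psi(s_2+\psi(z')),\qquad s_1,s_2\in O_{d-1},\quad z'\in O_d,$$
where $s_1$ may be chosen anywhere in a nonempty open set. Let $R_1^0,R_2^0,m^0$ be the beliefs with logarithmic coordinates $s_1,s_2,z'$. The density of $\mu$ is positive at $m^0$.

The vector $P\operatorname{diag}(R_1)(e_a-e_b)$ has a zero coordinate for only finitely many values of $(R_1)_a/(R_1)_b$. Choose $s_1$ to avoid these values. For $A=\operatorname{diag}(R_1)P\operatorname{diag}(R_2)P$, put
$$\omega=A^\top(e_a-e_b)=P\operatorname{diag}(R_2)P\operatorname{diag}(R_1)(e_a-e_b).$$
Its value $\omega^0$ at $(R_1^0,R_2^0)$ is nonzero and satisfies $\omega^0\cdot m^0=0$. In a neighborhood of $(R_1^0,R_2^0,m^0)$,
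$$\max_i(Am)_i=\tfrac12\big((Am)_a+(Am)_b\big)+\tfrac12|\omega\cdot m|.\tag{15}$$

For $R_1$ near $R_1^0$, the map $R_2\mapsto\omega/|\omega|$ is a local diffeomorphism into the unit sphere, uniformly in $R_1$. This is because $P$ is invertible and $\operatorname{diag}(R_2)$ acts on a vector with no zero coordinate. Both side beliefs have densities bounded below near their chosen values. Restricted to the neighborhood in (15), the law of $\omega/|\omega|$ therefore dominates a constant multiple of surface measure on a cap around $\omega^0/|\omega^0|$.

**Step 3: curvature.** Let $m$ be near $m^0$, and let $v\in V$ be small and nonzero. Second differences of $\max_i(Am)_i$ are always nonnegative. Where (15) holds, the second difference in direction $v$ equals $(|\omega\cdot v|-|\omega\cdot m|)_+$. By Step 2 and homogeneity, there is a ball $W\subset\mathbb R^q$ centered at $\omega^0$ such that
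$$U(m+v)+U(m-v)-2U(m)\ge c\int_W\big(|\omega\cdot v|-|\omega\cdot m|\big)_+\,d\omega.$$

Put $e=v/|v|$. Since $\langle m\rangle=1$ and $\langle e\rangle=0$, the vectors $m,e$ are uniformly linearly independent. The image of Lebesgue measure on $W$ under $\omega\mapsto(\alpha,\beta)=(\omega\cdot m,\omega\cdot e)$ thus has density at least $c$ on a square of half-side $2\rho$ centered at $(\omega^0\cdot m,\omega^0\cdot e)$. The constants $c,\rho>0$ do not depend on $m$ or $e$.

For $m$ close enough to $m^0$, we have $|\omega^0\cdot m|\le\rho$. The square then contains $[-\rho,\rho]\times I$ for an interval $I$ of length $\rho$ on which $|\beta|\ge\rho$. For $|v|\le1$, the integral is at least
$$c\rho\int_{-\rho}^{\rho}(\rho|v|-|\alpha|)_+\,d\alpha=c\rho^3|v|^2.$$
Since $U$ is continuous, it is strongly convex near $m^0$. Any sufficiently small cube centered at $m^0$ satisfies the lemma. ∎
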